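# Exact error rates for predicting a smooth spatial process with weights that decrease with distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process on $\mathbb R^d$ is observed without noise at $n$ independent random locations. It is predicted at an interior point, where the design density is positive and Lipschitz, by an average whose weights are nonnegative and do not increase with distance. This class contains the kernel predictor for every radial nonincreasing kernel and every bandwidth. For a nonperiodic covariance with four continuous derivatives, we prove that the best weights computed from the locations have mean-squared error of exact order

$$
r_n=\begin{cases}
n^{-3}, & d=1,\\
n^{-3/2}(\log n)^{-1}, & d=2,\\
n^{-4/(d+2)-1/d}(\log n)^{d-1}, & d=3,4,5,\\
n^{-2/3}(\log n)^{6}, & d=6,\\
n^{-4/d}, & d\ge 7.
\end{cases}\tag{1}
$$

These orders are attained without knowledge of the covariance. For $d\le6$ and Gaussian processes with a spectral density and $C^2$ paths, even weights that depend on the whole realization gain at most a power of $\log n$. In that setting, no selector of a bandwidth or of a radial nonincreasing kernel can improve the exponents.

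**Keywords:** kernel method; lower bound; prediction; random design; random walk.

**AMS Subject Classification:** 62G05; 62M30; 60G50.

## 1. Introduction

Many spatial predictors give more weight to nearer observations. Examples are radial kernel averages, nearest neighbour averages and inverse distance weighting [13]. Their attraction over kriging is that no covariance model has to be fitted.

Menezes, Ferreira and García-Soidán [9] studied the kernel predictor under a random design. Their expansion of the mean-squared error has terms of orders $n^{-1}h^{2-d}$ and $h^2$, where $h$ is the bandwidth. The coefficient of $h^2$ vanishes, because a differentiable covariance has zero gradient at the origin. With four derivatives, the next bias term has order $h^4$. Balancing leads to the usual noiseless rates, $n^{-2}$ for $d=1$ and $n^{-4/(d+2)}$ for $d\ge2$; see [3, Chapter 15] for nearest neighbour averages.

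The same authors proposed a local bandwidth, obtained by simulating the process at the observed locations. Such a rule can exploit accidental balance among the neighbours of the target, so an expansion for deterministic $h$ does not limit its accuracy. Our aim is to find the limit when both the bandwidth and the radial profile of the kernel are adapted.

For smooth covariances the answer is (1). Up to logarithms, adaptation improves the usual rates by the factor $n^{-1/d}$ when $d\le6$, and by no more. In the plane, $n^{-1}$ becomes $n^{-3/2}/\log n$. The rate $n^{-4/d}$ of unrestricted nonnegative weights is reached exactly when $d\ge7$.

Optimal nearest neighbour weights have been studied for noisy data, both deterministic [12] and dependent on the distances [1]. Choosing nonnegative weights to balance the neighbours around the target is an established idea [6], and minimax rates for unrestricted noiseless estimation are studied in [8]. We know of no earlier determination of the error under the monotonicity constraint.

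Our proof turns the problem into that of a random walk staying near a half-space. For $k$ symmetric exchangeable steps in general position, the probability of staying in some half-space through the origin has order $(\log k)^{d-1}k^{-1/2}$ [7]. Here the steps grow and are not exchangeable, and we also need the margin by which the walk avoids the boundary. One-dimensional walks with unequal steps are treated in [2, 5]. We borrow the optional stopping recursion used in [5], together with the standard use of Harris' inequality for moving boundaries (e.g. [10]), and prove a bound uniform enough to handle random boundaries.

Section 2 lists the hypotheses. Section 3 treats weights computed from the locations, and Section 4 treats weights that may also depend on the observations. The random walk estimates are proved in Appendix A.

## 2. Hypotheses

The first two conditions concern the process $Z$, which is taken to be measurable.

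**(H1)** $Z$ is second-order stationary on $\mathbb R^d$, with a continuous covariance $C$ such that $C(y)<C(0)$ for $y\ne0$.

**(H2)** $C$ has four continuous derivatives near $0$.

The next two concern the design and the target $x$.

**(H3)** The region $D$ is bounded, and $x$ is an interior point of $D$.

**(H4)** The locations $X_1,\dots,X_n$ are independent, with density $f$ on $D$, and are independent of $Z$. Moreover, $f(x)>0$ and $f(x+y)=f(x)+O(|y|)$ as $y\to0$.

The last condition is used only in Section 4.

**(H5)** $Z$ is Gaussian, has a spectral density, and has twice continuously differentiable paths.

Condition H2 asks for one more derivative than [9], but the lower bound in Section 3 does not use it. Gaussian processes with a squared exponential covariance, or a Matérn covariance of smoothness greater than 2, satisfy H1, H2 and H5.

Throughout, $n$ is large. The letters $c$ and $L$ denote positive constants that may change from line to line. They do not depend on $n$, or on the scales and directions introduced below. We write $a\asymp b$ when $cb\le a\le Lb$, and $a^\pm=\max(\pm a,0)$.

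## 3. Main results

Order the locations by their distance from $x$, and put $y_j=X_{(j)}-x$. Define

$$
\mathcal W=\Big\{w:\ w_1\ge\dots\ge w_n\ge0,\ \sum_j w_j=1\Big\},\qquad \hat Z(x;w)=\sum_jw_jZ(X_{(j)}),
$$

$$
R(w)=\mathrm E\big[(Z(x)-\hat Z(x;w))^2\,\big|\,X_1,\dots,X_n\big].
$$

A kernel predictor with a nonnegative, radial, nonincreasing kernel has this form whenever its denominator is positive. Conversely, every $w\in\mathcal W$ comes from such a kernel, which can be taken to be a compactly supported step function.

Let $\hat w$ be a measurable minimizer over $\mathcal W$ of

$$
\Delta(w)=\Big|\sum_jw_jy_j\Big|+\sum_jw_j|y_j|^2 .
$$

It depends only on the locations. Let $r_n$ be as in (1). Put $s_n=n^{-2/d}\log n$ for $d\le2$, and $s_n=n^{-2/d}$ for $d\ge3$.

**Theorem 3.1.** *Under H1, H3 and H4,*

$$
\mathrm E\Big[\min_{w\in\mathcal W}R(w)\Big]\ge c\,r_n,\qquad \mathrm E\Big[\min_{w\in\mathcal W}R(w)^{1/2}\Big]\ge c\,s_n .
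$$

*If H2 also holds, then $\mathrm E[R(\hat w)]\le Lr_n$ and $\mathrm E[R(\hat w)^{1/2}]\le Ls_n$.*

The lower bounds allow the weights to depend on $C$, on $f$ and on all the locations. For Gaussian $Z$, the conditional mean absolute error is $(2R(w)/\pi)^{1/2}$. Thus $s_n$ gives the corresponding order for the absolute error criterion of [9].

**Proof.** We first compare $R$ with $\Delta$. Let $F$ be the spectral measure, $\bar y=\sum w_jy_j$ and $q=\sum w_j|y_j|^2$. Then

$$
R(w)=\int|\Psi|^2\,dF,\qquad \Psi(\omega)=\sum_jw_j(e^{i\omega\cdot y_j}-1),\qquad |\Psi(\omega)-i\omega\cdot\bar y|\le\tfrac12|\omega|^2q .
$$

By H1, $F$ is not concentrated on a hyperplane through the origin. Hence, for some $t$, we have $\int_{|\omega|\le t}(\omega\cdot y)^2dF\ge c|y|^2$ for all $y$. This gives $C(0)-C(y)\ge c|y|^2$ near $0$, and H1 extends the inequality to bounded sets. By the Cauchy–Schwarz inequality,

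$$
cq\le\sum_jw_j\big(C(0)-C(y_j)\big)=-\int\operatorname{Re}\Psi\,dF\le\big(C(0)R(w)\big)^{1/2}.
$$

Restricting the integral for $R(w)$ to $|\omega|\le t$ also gives $c|\bar y|\le R(w)^{1/2}+Lq$. Finally, H2 implies $\int|\omega|^4dF<\infty$. Therefore, for every probability vector $w$,

$$
R(w)\ge c\,\Delta(w)^2,\qquad\text{and under H2}\qquad R(w)\le L\,\Delta(w)^2. \tag{2}
$$

Next we pass to a dual problem. Put

$$
N=n^{1/d},\quad \xi_j=Ny_j,\quad \rho_j=|\xi_j|,\quad S_j=\sum_{i\le j}\xi_i,\quad V_j=\sum_{i\le j}\rho_i^2 .
$$

The vertices of $\mathcal W$ are the vectors $(1/j,\dots,1/j,0,\dots,0)$. Hence

$$
g(u):=\min_{w\in\mathcal W}\sum_jw_j(u\cdot\xi_j+\rho_j^2)=\min_{j\le n}\frac{u\cdot S_j+V_j}{j},
$$

and the minimax theorem yields

$$
\Phi:=N^2\Delta(\hat w)=\max_{|u|\le N}g(u). \tag{3}
$$

The function $g$ is concave and $g(0)\ge0$, so

$$
g(tu)\ge t\,g(u),\qquad 0\le t\le1. \tag{4}
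$$

We split the maximum in (3) into scales. Let $\kappa=1/2+1/d$ and $\sigma_m=2^{\kappa m}$, and let $M$ be the largest integer with $\sigma_M\le N$. Define

$$
\phi_m=\max_{|v|=1}g(\sigma_mv)^+,\qquad p_m=\frac{m^{d-1}}{\sigma_m},
$$

$$
a_m=\frac{\sigma_m}{\sum_{l=1}^m2^l/\sigma_l}\asymp
\begin{cases}\sigma_m,&d=1,\\ \sigma_m/m,&d=2,\\ \sigma_m^22^{-m}=\sigma_m^{4/(d+2)},&d\ge3.\end{cases}
$$

Since $2^\kappa<3$, (4) gives

$$
\max_{1\le m\le M}\phi_m\le\Phi\le3\rho_1+\rho_1^2+3\max_{1\le m\le M}\phi_m. \tag{5}
$$

Appendix A shows that each moment of $\rho_1$ is bounded in $n$, and proves the following estimates for every unit vector $v$. For $1\le m\le M$,

$$
\mathrm E\big[(g(\sigma_mv)^+)^2\big]\le\frac{La_m^2}{\sigma_m},\qquad \mathrm E[\phi_m^2]\le La_m^2p_m,\qquad \mathrm P(\phi_m>0)\le Lp_m. \tag{6}
$$

There are also constants $c_0>0$ and $m_1$ such that, for $m_1\le m\le M-m_1$,

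$$
\mathrm P\big(g(\sigma_mv)\ge c_0a_m\big)\ge\frac c{\sigma_m},\qquad \mathrm P(\phi_m\ge c_0a_m)\ge cp_m. \tag{7}
$$

Let $k\in\{1,2\}$. By (6) and the Cauchy–Schwarz inequality, $\mathrm E[\phi_m^k]\le La_m^kp_m$. In the other direction, $\sum_{l\le m}a_l^k\le La_m^k$, so

$$
\sum_{m\le M}a_m^k\,\mathbf 1\{\Phi\ge c_0a_m\}\le L\Phi^k .
$$

Take expectations and use (5) and (7). Consecutive terms $a_m^kp_m$ are comparable, so the boundedly many indices omitted in (7) do not affect the order. We obtain

$$
\mathrm E[\Phi^k]\asymp\sum_{m=1}^Ma_m^kp_m. \tag{8}
$$

Here $\sigma_M\asymp N$ and $M\asymp\log n$. For $k=2$, the terms have order $\sigma_m$ if $d=1$, order $\sigma_m/m$ if $d=2$, and order

$$
m^{d-1}\sigma_m^{(6-d)/(d+2)}
$$

if $d\ge3$. In each case the sum has order $N^4r_n$.

For $k=1$, the terms have order one if $d\le2$ and are summable if $d\ge3$. The sum then has order $N^2s_n$. The theorem follows from (2), (3) and (8). □

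**Remark 1.** Computing $\hat w$ is a convex problem with no tuning parameter. Once $\sum w_jy_j$ is fixed at its optimal value, it is a linear programme in the proportions given to the vertices of $\mathcal W$, with $d+1$ equality constraints. The upper bounds are therefore attained by a mixture of at most $d+1$ nearest neighbour averages.

**Remark 2.** Under H1–H4, the best nonnegative weights without monotonicity have mean-squared error of order $n^{-4/d}$. The lower bound follows from (2) and $\Delta(w)\ge|y_1|^2$. For the upper bound, take the nearest location in each open orthant at $x$. These points contain $x$ in their convex hull. For small $t$, they all exist and lie within distance $t$, except with probability $2^de^{-cnt^d}$. Now apply (2).

Ordinary kriging with the true covariance is at least as accurate as these weights. For $d\le6$, it therefore beats every location-based choice in $\mathcal W$ by an unbounded factor.

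**Remark 3.** Since $\sum p_m<\infty$, relations (5) and (6) show that $\Phi$ is bounded in probability. Under H1–H4, $R(\hat w)=O_{\mathrm P}(n^{-4/d})$ in every dimension. The larger orders in (1) come from rare unbalanced neighbourhoods, which dominate the mean-squared error.

## 4. Application to data-driven bandwidths

Cross-validation uses the observed values, and so does the local bandwidth of [9] when its model is fitted to the sample. Theorem 3.1 does not cover such rules. To include all of them, we now let the weights depend on the whole realization, including $Z(x)$ itself.

**Theorem 4.1.** *Under H1–H5, for $d\le6$,*

$$
\mathrm E\Big[\min_{w\in\mathcal W}\big(Z(x)-\hat Z(x;w)\big)^2\Big]\asymp
\begin{cases}
n^{-3},&d=1,\\
n^{-3/2}(\log n)^{-2},&d=2,\\
n^{-4/(d+2)-1/d},&3\le d\le6.
\end{cases}
$$

**Proof.** The right-hand side has order $N^{-4}a_M^2/\sigma_M$. We may assume that $Z$ is centred. Let $D'$ be a closed ball containing $D$.

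We first check that the law of $Z$ has full support in $C^2(D')$. The support of a centred Gaussian measure on a separable Banach space is a closed linear subspace [4, Section 3.6]. If a continuous linear functional $\ell$ vanishes on it, then

$$
0=\operatorname{Var}\ell(Z)=\int|\ell(e^{i\omega\cdot})|^2\,dF(\omega).
$$

The analytic function $\omega\mapsto\ell(e^{i\omega\cdot})$ thus vanishes on a set of positive Lebesgue measure, and hence everywhere. Its derivatives at zero show that $\ell$ annihilates the polynomials. These are dense in $C^2(D')$, so $\ell=0$.

Put $m=M-m_1$ and $\varepsilon=2^{-\kappa(m_1+1)}$. By full support, the event

$$
\nabla^2Z-2I\ \text{ is positive definite on }D',\qquad \varepsilon/2<|\nabla Z(x)|<\varepsilon
$$

has a positive probability, which does not depend on $n$. On this event, $Z(x+y_j)-Z(x)\ge\nabla Z(x)\cdot y_j+|y_j|^2$. Also, $N\nabla Z(x)=t\sigma_mv$ with $|v|=1$ and $1/6\le t\le1$. By (4), every $w\in\mathcal W$ satisfies

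$$
\hat Z(x;w)-Z(x)\ge N^{-2}g(N\nabla Z(x))\ge tN^{-2}g(\sigma_mv).
$$

The design is independent of $Z$, so the first estimate in (7) proves the lower bound.

For the upper bound, let $e_j=j^{-1}\sum_{i\le j}Z(X_{(i)})-Z(x)$. As $w$ ranges over $\mathcal W$, the error fills the interval $[\min e_j,\max e_j]$. Its least modulus is $\max_\pm(\min_j\pm e_j)^+$.

Put $\Lambda=1+|\nabla Z(x)|+\sup_{D'}\|\nabla^2Z\|$, which has a finite second moment by Fernique's theorem. By Taylor's formula, the least modulus is at most

$$
\Lambda N^{-2}\max_\pm g\big(\pm N\nabla Z(x)/\Lambda\big)^+ .
$$

By (4) and (6),

$$
\sup_{|u|\le N}\mathrm E[(g(u)^+)^2]\le L+L\max_{m\le M}\frac{a_m^2}{\sigma_m}\le\frac{La_M^2}{\sigma_M},
$$

where the last step uses $d\le6$. Conditioning on $Z$ completes the proof. □

In particular, under H1–H5 in the plane, neither selector of [9] can have mean-squared error $o(n^{-3/2}(\log n)^{-2})$ with a radial nonincreasing kernel. Here an empty window may be handled by any rule in $\mathcal W$, such as the nearest neighbour or the sample mean. The weights $\hat w$ come within one factor $\log n$ of this bound.

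## Appendix A. Probabilities of unbalanced neighbourhoods

We use the Berry–Esseen, Kolmogorov and Hoeffding inequalities (e.g. [11]). We also use Harris' inequality: increasing events of independent real variables are positively correlated. Write $I_l=\{j:2^{l-1}\le j\le2^l\}$.

### A.1. A walk above a moving boundary

**Lemma A.1.** *Given $A\ge1$, there are constants $l_0$, $\beta_0\in(0,1]$, $c$ and $L$, depending only on $A$ and $d$, with the following property. Let $l_0\le J\le m$, and let $T_j=\eta_1+\dots+\eta_j$ have independent centred steps. Suppose that, for $J\le l\le m$,*

$$
\max_{j\le2^l}|\eta_j|\le2A\,2^{l/d},\qquad \operatorname{Var}(T_{2^l}-T_{2^{l-1}})\ge\sigma_l^2/A .
$$

*For real numbers $\beta_l\le\beta_0$, let $\Omega_m=\{T_j\ge\beta_l\sigma_l\text{ for all }j\in I_l,\ J<l\le m\}$. Then, with sums over $J<l\le m$,*

$$
\mathrm P(\Omega_m)\ge c\,\frac{\sigma_J}{\sigma_m}\exp\Big(-L\sum\beta_l^+\Big),
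$$

$$
\mathrm E\Big[1+\Big(\frac{T_{2^m}^+}{\sigma_m}\Big)^2;\Omega_m\Big]\le L\,\frac{\sigma_J}{\sigma_m}\exp\Big(L\sum\beta_l^--c\sum\beta_l^+\Big).
$$

**Proof.** Define $\Omega_l$ in the same way for $J\le l\le m$, so that $\Omega_J$ is the whole space. Put

$$
W_l=T_{2^l},\quad \pi_l=\mathrm P(\Omega_l),\quad \mu_l=\mathrm E[W_l^+;\Omega_l],\quad \nu_l=\mathrm E[(W_l^+)^2;\Omega_l].
$$

The steps up to time $2^l$ are bounded by $\delta_l=2A\,2^{-l/2}\sigma_l$. Both $W_l$ and $W_l-W_{l-1}$ have variance of order $\sigma_l^2$, and their Berry–Esseen errors are at most $L2^{-l/2}$. For large $l_0$, it follows that $\mathrm P(W_l\ge c_1\sigma_l)\ge1/3$, where $c_1>0$ depends only on $A$. Harris' inequality gives

$$
\mathrm P(W_l\ge c_1\sigma_l,\ \Omega_l)\ge\pi_l/3,\qquad \sigma_l\pi_l\le L\mu_l. \tag{A1}
$$

In particular, $\mu_J\asymp\sigma_J$.

Fix $l>J$, put $b=\beta_l\sigma_l$, and start the walk from $W_{l-1}=y$. Let $\tau$ be the first $j\in I_l$ with $T_j<b$, or $\infty$ if there is none. Put $\psi(y)=\mathrm E_y[W_l^+;\tau=\infty]$, so that $\mu_l=\mathrm E[\psi(W_{l-1});\Omega_{l-1}]$.

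If $y<b$, then $\psi(y)=0$. If $y\ge b$, optional stopping gives

$$
\mathrm E_y[W_l;\tau=\infty]=y-\mathrm E_y[T_\tau;\tau<\infty],\qquad b-\delta_l\le T_\tau<b\ \text{ on }\{\tau<\infty\}.
$$

For $b\le0$ we also have $W_l^+\le W_l-b$ on $\{\tau=\infty\}$. Hence, for all $y$,

$$
\begin{aligned}
y^+&\le\psi(y)\le y^++|b|+\delta_l&&\text{if }b\le0,\\
y^+-b&\le\psi(y)\le y^+-b\,\mathbf 1\{y\ge b\}\,\mathrm P_y(\tau<\infty)+\delta_l&&\text{if }b>0.
\end{aligned}\tag{A2}
$$

The lower bounds and (A1) imply

$$
\mu_l\ge(1-L\beta_l^+)\mu_{l-1}. \tag{A3}
$$

Choose $\beta_0$ so that this factor is at least $3/4$ and $2^\kappa\beta_0\le c_1$. Then $\sigma_l\mu_l$ grows at each step by a factor of at least $3\sqrt2/4>1$.

The inequality $(y+z)^+\le|y^++z|$ and (A1) give

$$
\nu_l\le\nu_{l-1}+L\sigma_l^2\pi_{l-1}\le\nu_{l-1}+L\sigma_{l-1}\mu_{l-1}.
$$

Since $\nu_J\le L\sigma_J\mu_J$, summation yields $\nu_l\le L\sigma_l\mu_l$. Combining this with $\mu_l^2\le\pi_l\nu_l$ and (A1), we obtain

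$$
\mu_l\asymp\sigma_l\pi_l,\qquad \nu_l\le L\sigma_l^2\pi_l. \tag{A4}
$$

By (A1), (A4) and Markov's inequality, there is a constant $L_1$ such that

$$
\mathrm P(c_1\sigma_{l-1}\le W_{l-1}\le L_1\sigma_{l-1},\ \Omega_{l-1})\ge\pi_{l-1}/6 .
$$

Let $b>0$ and let $y$ lie in this range. Then $y\ge b$, and

$$
\mathrm P_y(\tau<\infty)\ge\mathrm P(W_l-W_{l-1}<-L_1\sigma_{l-1})\ge c
$$

by the Berry–Esseen inequality. This may require a larger $l_0$, which does not change $c_1$ or $L_1$. The upper bounds in (A2), together with (A4), now give

$$
\mu_l\le\big(1+L\beta_l^--c\beta_l^++L2^{-l/2}\big)\mu_{l-1}. \tag{A5}
$$

Iterate (A3) and (A5), and apply (A4) at $l=m$. □

We shall use the upper bound with $\beta_l=b_l-\gamma_l$, where $0\le b_l\le\beta_0$ and $\gamma_l\ge0$. The exponential factor is then at most $\exp(L\sum\gamma_l-c\sum b_l)$.

### A.2. Conditioning on the design

By H3 and H4, $\mathrm P(|X_1-x|\le t)\asymp t^d$ for $0<t\le\operatorname{diam}D$. Hence $\rho_j^d\asymp nU_{(j)}$, where the $U_{(j)}$ are uniform order statistics. Thus each moment of $\rho_1$ is bounded. Binomial tail bounds also give

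$$
\mathrm P\big(nU_{(j)}\notin[j/2,2j]\big)\le2e^{-cj}. \tag{A6}
$$

Given the radii, the directions $\xi_j/\rho_j$ are independent, with densities proportional to $\theta\mapsto f(x+\rho_j\theta/N)$ on the unit sphere.

Fix a unit vector $v$. Let $\mathcal G_v$ be the $\sigma$-field generated by all the $|v\cdot\xi_j|$ and all the components of the $\xi_j$ orthogonal to $v$. The radii are $\mathcal G_v$-measurable.

Given $\mathcal G_v$, the signs of the $v\cdot\xi_j$ are independent, with probabilities proportional to the values of $f$ at two mirror-image points. By H4, the mean of the $j$th sign has modulus at most $B\rho_j/N$, for a constant $B$. This bound is trivial when $\rho_j/N$ is not small. With $\eta_j=v\cdot\xi_j-\mathrm E[v\cdot\xi_j\mid\mathcal G_v]$ and $T_j=\sum_{i\le j}\eta_i$, we get

$$
|\eta_j|\le2\rho_j,\qquad |v\cdot S_j-T_j|\le BV_j/N. \tag{A7}
$$

Call $l\ge2$ *regular* if both of the following hold:

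1. $\rho_j\le A2^{l/d}$ and $V_j\ge\sigma_l^2/A$ for all $j\in I_l$ with $j\le n$.
2. If $2^l\le n^{3/4}$, then $\operatorname{Var}(T_{2^l}-T_{2^{l-1}}\mid\mathcal G_v)\ge\sigma_l^2/A$.

The first condition also gives $V_j\le A^2\sigma_l^2$ on $I_l$.

For a large constant $A$, the index $l$ is regular except with probability $Le^{-c2^l}$. For the first condition, this follows from (A6).

For the second, suppose that the radii in the block obey the bounds in (A6). Their directions are then almost uniform, and their signs almost fair. The variance is therefore at least $c2^{2l/d}\sum(v\cdot\xi_j/\rho_j)^2$. Given the radii, this sum has $2^{l-1}$ independent terms in $[0,1]$, each with mean at least $1/(2d)$. Hoeffding's inequality gives the claim.

Let $J=J_v$ be the least integer $\ge l_0$ such that every $l\ge J$ is regular. It is $\mathcal G_v$-measurable. Taking the constant $l_0$ large enough, we have

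$$
\mathrm P(J=l_0)\ge\tfrac34,\qquad \mathrm P(J>l)\le Le^{-c2^l},\qquad \mathrm E[e^{tJ}]\le L_t\quad\text{for each }t>0. \tag{A8}
$$

Note that $2^M\le n^{2/(d+2)}\le n^{2/3}$. Lemma A.1 therefore applies conditionally on $\mathcal G_v$, from level $J$ up to any level that exceeds $M$ by at most a fixed constant. Its boundary may be any $\mathcal G_v$-measurable sequence with $\beta_l\le\beta_0$.

### A.3. Proof of (6)

Let $S_j^\perp$ be the component of $S_j$ orthogonal to $v$. Put

$$
\Gamma_j=\frac{|S_j^\perp|}m+\frac{(B+2)V_j}{\sigma_m},\qquad G=G_v=\sigma_m\min_{j\le2^m}\frac{T_j+\Gamma_j}j .
$$

The $\Gamma_j$ are $\mathcal G_v$-measurable. Suppose that a unit vector $u$ makes an angle $\theta\le\arctan(1/m)$ with $v$. By (A7), $\sigma_m\le N$ and $2\cos\theta\ge1$,

$$
\sigma_mu\cdot S_j+V_j\le\sigma_m\cos\theta\,(T_j+\Gamma_j).
$$

Thus $g(\sigma_mu)\le G_v^+$. The sphere is covered by $Lm^{d-1}$ such caps, so all of (6) follows from

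$$
\mathrm P(G>0)\le L/\sigma_m,\qquad \mathrm E[(G^+)^2]\le La_m^2/\sigma_m. \tag{A9}
$$

Taking $j=1$ gives $G\le L\sigma_m(\rho_1+\rho_1^2)$. By (A8) and the Cauchy–Schwarz inequality, the contribution of $\{J>m\}$ satisfies both bounds in (A9). It remains to treat $\{J\le m\}$.

Put

$$
\gamma_l=\mathbf 1\{l\ge J\}\max_{j\le2^l}\frac{\Gamma_j}{\sigma_l},\qquad \gamma=\sum_{l=1}^m\gamma_l .
$$

We claim that $\mathrm E[e^{t\gamma}]\le L_t$ for each $t>0$. Indeed,

$$
\gamma_l\le\frac{\zeta_l}m+\frac{L\sigma_l}{\sigma_m},\qquad \zeta_l=\mathbf 1\{\rho_{2^l}\le A2^{l/d}\}\max_{j\le2^l}\frac{|S_j|}{\sigma_l}.
$$

Apply (A7) in each coordinate direction. On the event in the definition of $\zeta_l$, the drift is at most $L\sigma_l^2/N\le L\sigma_l$. The maximal form of Hoeffding's inequality, applied conditionally, then gives $\mathrm E[e^{t\zeta_l}]\le L_t$. By convexity, the same bound holds for $m^{-1}\sum_l\zeta_l$. This proves the claim.

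For $0\le b\le\beta_0$, define

$$
\mathcal E_b=\{J\le m,\ T_j\ge(b-\gamma_l)\sigma_l\text{ for all }j\in I_l,\ J<l\le m\},
$$

and let $\Theta=\sigma_J^2+\gamma+T_{2^m}^+/\sigma_m\ge1$. By Lemma A.1, (A8) and the claim,

$$
\mathrm E[\Theta^2;\mathcal E_b]\le\frac L{\sigma_m}\,\mathrm E\big[(\sigma_J^2+\gamma)^2\sigma_Je^{L\gamma-cb(m-J)}\big]\le\frac{Le^{-cbm}}{\sigma_m}. \tag{A10}
$$

On $\{J\le m\}$, the event $G>0$ implies $\mathcal E_0$. This proves the first part of (A9).

Taking $j=1$ and $j=2^m$ in the definition of $G$ gives, on $\{J\le m\}$,

$$
G\le L\sigma_m\Theta,\qquad G\le\sigma_m^22^{-m}\Theta .
$$

For $d\ne2$, it follows that $G\le La_m\Theta$. Then (A10) with $b=0$ proves the second part of (A9).

For $d=2$ we have $\sigma_l=2^l$. Thus $G>2b\sigma_m$ and $J\le m$ together imply $\mathcal E_b$. Integrating the tail,

$$
\mathrm E[(G^+)^2;J\le m]\le8\sigma_m^2\int_0^{\beta_0}b\,\mathrm P(\mathcal E_b)\,db+\sigma_m^2\,\mathrm E[\Theta^2;\mathcal E_{\beta_0}]\le\frac{L\sigma_m}{m^2}=\frac{La_m^2}{\sigma_m}.
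$$

This completes the proof of (6). □

### A.4. Proof of (7)

*One direction.* Choose $m_1>l_0$ with $B2^{-\kappa m_1}\le1/2$. For $m_1\le m\le M-m_1$, (A7) gives

$$
\sigma_mv\cdot S_j+V_j\ge\sigma_mT_j+V_j/2. \tag{A11}
$$

For fixed $t$ and large $n$, we have $\mathrm P(|v\cdot\xi_1|<\delta)\le\mathrm P(\rho_1>t)+L\delta t^{d-1}$. Hence, for a small constant $\delta>0$, the $\mathcal G_v$-measurable event $\{J=l_0,\ |v\cdot\xi_1|\ge\delta\}$ has probability at least $1/2$.

Work on this event, conditionally on $\mathcal G_v$. Put $\beta_l=\beta_0a_m2^l/(\sigma_m\sigma_l)$ for $1\le l\le m$, and $\beta_l=0$ for $l>m$. By the definition of $a_m$, these numbers sum to $\beta_0$. For a constant $m_0$, consider three increasing events:

- (a) $v\cdot\xi_j>0$ for all $j\le2^{l_0}$.
- (b) $T_j\ge\beta_l\sigma_l$ for all $j\in I_l$ and $l_0<l\le m+m_0$.
- (c) $\sigma_mT_j\ge-\sigma_l^2/(4A)$ for all $j\in I_l$ with $j\le n$, and all $l>m+m_0$.

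By Kolmogorov's inequality, (c) fails with probability at most $L\sum_{l>m+m_0}\sigma_m^2/\sigma_l^2$. Fix $m_0$ so that this is at most $1/2$. Event (a) has probability at least $3^{-2^{l_0}}$, and Lemma A.1 gives (b) probability at least $c/\sigma_m$. By Harris' inequality, all three hold with probability at least $c/\sigma_m$.

On their intersection, (a) and (A11) give

$$
\frac{\sigma_mv\cdot S_j+V_j}{j}\ge
\begin{cases}
\delta2^{-l_0}\sigma_m,& j\le2^{l_0},\\
\beta_0a_m,&2^{l_0}<j\le2^m,\\
\sigma_l^22^{-l}/(4A),& j\in I_l,\ l>m.
\end{cases}
$$

We have $a_m\le2\sigma_m$, and $a_m\le\sigma_l^22^{-l}$ for $l\ge m$. All three bounds are therefore at least $c_0a_m$, for a constant $c_0>0$. Writing $Q_v=\{g(\sigma_mv)\ge c_0a_m\}$, we have proved

$$
\mathrm P(Q_v)\ge c/\sigma_m. \tag{A12}
$$

This is the first part of (7). It also gives the second part when $d=1$.

*Two directions.* Let $d\ge2$. We show that, for unit vectors with $u\cdot u'\ge0$,

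$$
\mathrm P(Q_u\cap Q_{u'})\le L\sigma_m^{-1}e^{-cm|u-u'|}. \tag{A13}
$$

Write $u$ and $u'$ as $v\cos\theta\pm v'\sin\theta$, with $v,v'$ orthonormal and $0\le\theta\le\pi/4$. On $Q_u\cap Q_{u'}$, (A7) gives

$$
T_j\ge\theta\,|v'\cdot S_j|-(B+2)V_j/\sigma_m\qquad\text{for all }j.
$$

Let $\chi_l$ be the indicator that $|v'\cdot S_j|\ge\sigma_l$ throughout $I_l$, and put $\chi=\sum_{l=1}^m\chi_l$. These variables are $\mathcal G_v$-measurable. Lemma A.1, with $\beta_l=\beta_0\theta\chi_l-L\sigma_l/\sigma_m$, yields

$$
\mathrm P(Q_u\cap Q_{u'}\mid\mathcal G_v)\le L\sigma_m^{-1}e^{LJ_v}e^{-c_2\theta\chi} \tag{A14}
$$

for a constant $c_2>0$. If $J_v>m$, this holds trivially for large $L$.

To estimate $\chi$, condition instead on $\mathcal G_{v'}$, and let $T'$ be the corresponding centred walk. For $J_{v'}<l\le m$, (A7) gives $|v'\cdot S_j-T'_j|\le BA^2\sigma_l$ on $I_l$. By Kolmogorov's inequality, there is a constant $L_2\ge BA^2+1$ such that

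$$
\max_{j\in I_l}|T'_j-T'_{2^{l-1}}|\le L_2\sigma_l
$$

with probability at least $1/2$.

The increment $T'_{2^{l-1}}-T'_{2^{l-2}}$ is independent of this event and of the walk up to time $2^{l-2}$. By the Berry–Esseen inequality, for large $l_0$, it has modulus at least $2L_2\sigma_l$ and either prescribed sign with probability at least $c$. Prescribe the sign of $T'_{2^{l-2}}$. The two events then force $\chi_l=1$.

Thus $\chi_l=1$ has probability at least $c$, given $\mathcal G_{v'}$ and the walk up to time $2^{l-2}$. Conditioning successively over the even $l\in(J_{v'},m]$ gives

$$
\mathrm E[e^{-2c_2\theta\chi}\mid\mathcal G_{v'}]\le e^{-c\theta(m-J_{v'}-1)}.
$$

Now (A13) follows from (A14), (A8), the Cauchy–Schwarz inequality and $|u-u'|\le2\theta$.

*All directions.* Choose a set of unit vectors with nonnegative coordinates, with mutual distances at least $1/m$ and cardinality of order $m^{d-1}$. For each $u$ in this set, $\sum_{u'}e^{-cm|u-u'|}\le L$. Let $Y$ count the vectors $u$ in the set for which $Q_u$ occurs. By (A12) and (A13), $\mathrm E[Y]\ge cp_m$ and $\mathrm E[Y^2]\le Lp_m$. Therefore

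$$
\mathrm P(\phi_m\ge c_0a_m)\ge\mathrm P(Y>0)\ge\frac{(\mathrm E[Y])^2}{\mathrm E[Y^2]}\ge cp_m .
$$

This completes the proof of (7). □
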